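# Computing bounds on expected utilities without choosing a covering

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The subject of this paper is the choice of the extra information that is used to bound the value of a decision problem.

Nilsson and Höhle (2001) bound the maximal expected utility of a limited memory influence diagram (LIMID) in three steps. They add informational arcs to form a *covering*, remove the arcs that have become redundant, and evaluate the soluble LIMID that remains. We call that LIMID a *relaxation*. Such bounds drive the branch-and-bound algorithms of Yuan *et al.* (2010) and Khaled *et al.* (2013).

A LIMID may have exponentially many relaxations, which differ in cost and in quality. The papers above pick one greedily, and Yuan *et al.* remark that another choice may give a tighter bound. This raises a question. *If some relaxation is cheap to evaluate and gives a good bound, can an equally good bound be computed efficiently without knowing which relaxation it is?*

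Our answer has two parts. Firstly, the bound can be computed. For each fixed $w$, one linear program of polynomial size gives an upper bound at least as tight as *every* relaxation of treewidth at most $w$, whatever arcs are added and however the decisions are ordered. If sampling and an arbitrarily small additive error are allowed, treewidth plays no role, and it is enough that the decision and value nodes of the relaxation have at most $w$ parents. The program can be exact when every relaxation, of any cost, is off by an exponential factor.

Secondly, the relaxation itself cannot be found efficiently unless P = NP. For a LIMID with $n$ nodes, it is NP-hard to find a relaxation whose value is within a factor $2^{n^{1-\varepsilon}}$ of the best cheap one. It is also NP-hard to tell whether there is a cheap relaxation at all, or whether every relaxation has a decision with more than $n^{1-\varepsilon}$ parents.

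The closest earlier work is that of Parmentier *et al.* (2020). They use conditional distributions that do not depend on the strategy as linear constraints, and they relate the resulting program to soluble relaxations. Their program is built on one rooted junction tree, which must be chosen first. We impose constraints of their kind on all small sets of variables, in the manner of Sherali and Adams (1990). The main step is to show that every equation needed to evaluate a relaxation can be recognized in the original LIMID. Lee *et al.* (2021) obtain bounds from a different decomposition, and we know of no earlier bound that is guaranteed to match all cheap relaxations. There is a parallel in constraint satisfaction, where local consistency exploits a core of small treewidth although it is NP-hard to tell whether one exists (Dalmau *et al.* 2002).

## 2 Limited Memory Influence Diagrams

The notions in the first two subsections are due to Lauritzen and Nilsson (2001), except for coverings, which are due to Nilsson and Höhle (2001).

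### 2.1 Notation and terminology

A LIMID $\mathcal L$ is a directed acyclic graph with chance nodes, decision nodes and childless value nodes. The set of chance and decision nodes is $V$. We write $n$ for the total number of nodes and $r$ for the size of the largest state space.

The parents of $v$ are $\mathrm{pa}(v)$, and its family is $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. The set $\mathrm{An}(A)$ consists of $A$ and its ancestors. A subscript names the graph when necessary. Arcs into decisions are called *informational*.

A chance node $v$ has a table $p_v$ of conditional probabilities given its parents, and a value node $u$ has a table $U_u$ of utilities. The graph and these tables, with rational entries, form the input of our algorithms. A *strategy* $q$ gives each decision a conditional distribution given its parents. The product of all the conditional distributions is denoted $f_q$. The largest expectation of $\sum_u U_u$ over all strategies is $\mathrm{EU}(\mathcal L)$.

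A trail is *active* given $S$ if its colliders lie in $\mathrm{An}(S)$ and its other nodes, including the endpoints, lie outside $S$. We write $A\perp_{\mathcal L}B\mid S$ if no active trail joins $A$ and $B$. Let $(\mathcal L_A)^m$ denote the *moral graph* of an ancestral set $A$, in which two nodes are adjacent if they belong to the family of some node of $A$. We use the following result of Lauritzen *et al.* (1990).

**Proposition 1** *$A\perp_{\mathcal L}B\mid S$ if and only if every path from $A$ to $B$ in $(\mathcal L_{\mathrm{An}(A\cup B\cup S)})^m$ meets $S$.*

### 2.2 Soluble LIMIDs, reductions and coverings

A LIMID is *soluble* if its decisions have an *exact solution ordering* $d_1,\dots,d_k$. This means that
$$u\perp \mathrm{fa}(d_i)\mid \mathrm{fa}(d_j)$$
whenever $i<j$ and $u$ is a value node descending from $d_j$. A LIMID is *no-forgetting* if $\mathrm{fa}(d_i)\subseteq\mathrm{pa}(d_j)$ for all $i<j$. These are the traditional influence diagrams, and they are soluble.

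An informational arc $a\to d$ is *non-requisite* if $\mathrm{fa}(d)\setminus\{a\}$ d-separates $a$ from every value node descending from $d$. A *reduction* removes non-requisite arcs one at a time. It preserves solubility and the maximal expected utility. A *covering* adds informational arcs without creating a cycle, and cannot lower the maximal expected utility.

### 2.3 Relaxations

**Definition 1** A *relaxation* of $\mathcal L$ is a soluble LIMID $\mathcal M$ that is a reduction of a covering of $\mathcal L$.

Thus $\mathrm{EU}(\mathcal L)\le\mathrm{EU}(\mathcal M)$. Every soluble covering is a relaxation, and so is its minimal reduction.

Call a node of $\mathcal M$ an *anchor* if it is a value node, or a decision with a value node among its descendants. We use two measures of cost.

- The *degree* of $\mathcal M$ is the largest number of parents of an anchor.
- The *width* of $\mathcal M$ is the largest treewidth of $(\mathcal M_{\mathrm{An}(u)})^m$ over the value nodes $u$.

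Families are complete in the moral graph, so the degree is at most the width. If $\mathcal M$ has a junction tree with cliques of size at most $w+1$, counting value nodes, then its width is at most $w$.

**Example 1** Consider a partially observable Markov decision process (POMDP) with states $s_t$, observations $o_t$, decisions $d_t$ and utilities $u_t(s_t)$. Procedure 2 of Nilsson and Höhle reveals the state with a delay of $m$ steps. After reduction, the parents of $d_t$ are among $s_{t-m},d_{t-m},o_{t-m+1},\dots,d_{t-1},o_t$. This is a relaxation of degree at most $2m+1$.

We need four facts about separation, all proved in Appendix A.

**Lemma 1** *Let $u$ be a value node of a LIMID $\mathcal M$, and let $S\subseteq V\cap\mathrm{An}(u)$. The nodes d-connected to $u$ given $S$ are those in the component of $u$ in $(\mathcal M_{\mathrm{An}(u)})^m-S$, together with those reached from this component by directed paths avoiding $S$.*

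**Lemma 2** *If two decisions of a soluble LIMID have a common value descendant, then the earlier one in an exact solution ordering is an ancestor of the later one.*

The next lemma is the central one. It says that the family of a decision in a relaxation also screens off the observations whose arcs have been removed.

**Lemma 3** *Let $\mathcal M$ be a soluble reduction of $\mathcal N$, and let the value node $u$ descend from the decision $d$ in $\mathcal M$. Then*
$$u\perp_{\mathcal M}\mathrm{fa}_{\mathcal N}(e)\mid\mathrm{fa}_{\mathcal M}(d)\quad\text{for every decision } e\in\mathrm{An}_{\mathcal N}(d).$$

For no-forgetting LIMIDs there is a converse.

**Lemma 4** *Let $\mathcal M$ arise from a no-forgetting LIMID $\mathcal N$ by deleting informational arcs. Suppose that $u\perp_{\mathcal M}\mathrm{fa}_{\mathcal N}(d)\mid\mathrm{fa}_{\mathcal M}(d)$ whenever a value node $u$ descends from a decision $d$ in $\mathcal M$. Then $\mathcal M$ is a reduction of $\mathcal N$.*

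## 3 A linear programming bound

In this section we define the program, using $\mathcal L$ alone, and compare it with the relaxations of $\mathcal L$.

### 3.1 Free pairs

For disjoint sets $S,T\subseteq V$, let $C$ be the union of the components of $(\mathcal L_{\mathrm{An}(S\cup T)})^m-S$ that meet $T$. Let $F$ be the set of nodes in $\mathrm{An}(S\cup T)$ whose families meet $C$. Then $T\subseteq C\subseteq F$, and the family of each node of $F$ lies in $C\cup S$. The nodes of $F$ are those whose tables are needed to compute the distribution of $T$ given $S$ (compare Shachter 1998).

**Definition 2** The pair $(S,T)$ is *free* if $F$ contains no decision. Its *kernel* is then
$$K(x_S,x_T)=\sum_{x_{C\setminus T}}\ \prod_{v\in F}p_v(x_v\mid x_{\mathrm{pa}(v)}).$$

**Lemma 5** *If $(S,T)$ is free, then for every strategy $q$ there is a function $\nu$ with values in $[0,1]$ such that*
$$f_q(x_S,x_T)=K(x_S,x_T)\,\nu(x_S).$$

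**Proof:** The marginal of $f_q$ on $A=\mathrm{An}(S\cup T)$ is the product of the conditional distributions of the nodes in $A$. Those of $F$ involve only $C\cup S$, and the others do not involve $C$. The formula follows, with $\nu$ equal to the product over $A\setminus F$ summed over $A\setminus(C\cup S)$.

Each summed variable has its own factor in this product. Dropping the factors of the nodes in $S$ and summing in reverse topological order gives $\nu\le1$. •

**Example 2** In the POMDP, the pair $(\{s_t,d_t,o_{t+1},d_{t+1}\},\{s_{t+1}\})$ is free, with $F=\{s_{t+1},o_{t+1}\}$. It expresses that $d_{t+1}$ can learn about the last transition only through $o_{t+1}$. If $o_{t+1}$ is left out of the first set, then $d_{t+1}$ enters $F$ and the pair is no longer free.

### 3.2 The program

Let $h$ be at least the largest number of parents of a value node. The program has a probability table $\mu_A$ for each $A\subseteq V$ with $|A|\le h$. The tables must be consistent, that is, $\mu_A$ is the marginal of $\mu_{A'}$ whenever $A\subseteq A'$. A function $g$ of at most $h$ variables therefore has a well-defined expectation $E_\mu g$.

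For each free pair with $|S\cup T|\le h$ there is a further table $\nu_{S,T}$, with the constraints
$$\mu_{S\cup T}(x_S,x_T)=K(x_S,x_T)\,\nu_{S,T}(x_S),\qquad 0\le\nu_{S,T}\le1. \tag{1}$$
We let $\mathrm{LP}_h(\mathcal L)$ be the maximum of $\sum_u E_\mu U_u$ under these linear constraints.

### 3.3 Comparison with relaxations

Let $\mathcal M$ be a relaxation of $\mathcal L$, and fix an exact solution ordering of $\mathcal M$. For an anchor $z$, let $\pi(z)$ be the last decision among the proper ancestors of $z$ in $\mathcal M$, and put
$$S_z=\mathrm{fa}_{\mathcal M}(\pi(z)),\qquad T_z=\mathrm{pa}_{\mathcal M}(z)\setminus S_z .$$
If there is no such decision, we call $z$ *initial* and take $S_z=\emptyset$.

The graphs $\mathcal L$ and $\mathcal M$ may each have many arcs that the other lacks. The following lemma, proved in Appendix B, shows that they still agree on these pairs.

**Lemma 6** *For every anchor $z$, the pair $(S_z,T_z)$ is free in both $\mathcal L$ and $\mathcal M$. It has the same sets $C$ and $F$, and hence the same kernel, in both.*

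**Theorem 1** *Let $w\ge1$, and let $\mathcal M$ be any relaxation of $\mathcal L$ of degree at most $w$. Then*
$$\mathrm{EU}(\mathcal L)\le\mathrm{LP}_{2w+1}(\mathcal L)\le\mathrm{EU}(\mathcal M).$$
*Both inequalities remain true if (1) is imposed only on a subfamily of the free pairs that contains the pairs $(S_z,T_z)$.*

**Proof:** By Lemma 5, the marginals of any strategy for $\mathcal L$ are feasible. This gives the first inequality.

For the second, note that $|S_z\cup T_z|\le2w+1$, so by Lemma 6 the program contains (1) for each pair $(S_z,T_z)$. Let $P_z(x_{T_z}\mid x_{S_z})$ be the kernel normalized over $x_{T_z}$, taken as uniform where the normalizing sum is zero. Then (1) implies
$$\mu_{S_z\cup T_z}=\mu_{S_z}P_z. \tag{2}$$

We define a function $W_z$ of $\mathrm{pa}_{\mathcal M}(z)$ for each anchor. For value nodes let $W_u=U_u$. For the decisions that are anchors, taken in reverse order, let
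$$Q_d=\sum_{z:\,\pi(z)=d}\ \sum_{x_{T_z}}P_zW_z,\qquad W_d=\max_{x_d}Q_d. \tag{3}$$
Here $Q_d$ is a function of $\mathrm{fa}_{\mathcal M}(d)$. The recursion is well defined, since by Lemma 2 any decision $z$ with $\pi(z)=d$ comes after $d$. Finally, let $b$ be the number $\sum_{z\text{ initial}}\sum_{x_{T_z}}P_zW_z$.

Applying (2) to every anchor gives $\sum_zE_\mu W_z=b+\sum_dE_\mu Q_d$. The left side contains one term for each value node and one for each decision anchor $d$. Hence
$$\sum_uE_\mu U_u=b-\sum_dE_\mu(W_d-Q_d)\le b. \tag{4}$$

Now let $q$ be a strategy for $\mathcal M$ in which each decision anchor chooses a maximizer in (3). By Lemmas 5 and 6, applied to $\mathcal M$, its marginals also satisfy (2), and hence the identity in (4). Under $q$, each $W_d-Q_d$ is zero with probability one. So $q$ has expected utility $b$, and $b\le\mathrm{EU}(\mathcal M)$. •

## 4 Computing the bound

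Whether a pair is free is decided by a graph search. The only numerical work needed to set up the program is to find the kernels. Throughout this section, $w\ge 1$ and value nodes have at most $w$ parents. If some value node has more, no relaxation has degree at most $w$.

### 4.1 Relaxations of small width

> **Input:** LIMID $\mathcal L$ and integer $w$.
>
> **Output:** Upper bound $\beta_w$ on $\mathrm{EU}(\mathcal L)$.
>
> 1. List the free pairs $(S,T)$ with $|S\cup T|\le2w+1$.
> 2. Keep those for which $C$ induces a subgraph of $(\mathcal L_{\mathrm{An}(S\cup T)})^m$ of treewidth at most $w$.
> 3. Compute their kernels by variable elimination.
> 4. Return the value of the program with $h=2w+1$, imposing (1) on the pairs kept.

**Procedure 1** *An upper bound that matches all relaxations of width at most $w$.*

**Theorem 2** *Procedure 1 has the following properties.*

1. **(Upper bound)** $\mathrm{EU}(\mathcal L)\le\beta_w$.
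2. **(Tightness)** *$\beta_w\le\mathrm{EU}(\mathcal M)$ for every relaxation $\mathcal M$ of width at most $w$.*
3. **(Complexity)** *The running time is $(nr)^{O(w)}$ times a polynomial in the input length.*

**Proof:** The first property follows from Lemma 5.

For the second, let $z$ be an anchor of $\mathcal M$, and let $u$ be a value node equal to or descending from $z$. For the pair $(S_z,T_z)$, the moral edges inside $C$ come from the families of $F$. By Lemma 6 they form a subgraph of $(\mathcal M_{\mathrm{An}(u)})^m$. The pair is therefore kept in step 2, and Theorem 1 applies.

For the third, there are $n^{O(w)}$ pairs. Step 2 takes time $n^{O(w)}$ for each and supplies a tree decomposition (Arnborg *et al.* 1987). Each kernel then takes $r^{O(w)}$ times a polynomial number of operations, on numbers of polynomial length. The program has $(nr)^{O(w)}$ variables and constraints. •

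Three consequences should be noted.

1. Since $\beta_{w+1}\le\beta_w$, increasing $w$ gives an anytime procedure.
2. If any relaxation of width at most $w$ happens to be exact for the given tables, the procedure returns $\mathrm{EU}(\mathcal L)$.
3. The constraints do not involve the utilities. Suppose that the utility tables are split additively among several copies of $\mathcal L$, and that each copy is bounded by its own relaxation of width at most $w$. Then $\beta_w$ is also at most the sum of these bounds.

### 4.2 Relaxations of small degree

The greedy procedure of Nilsson and Höhle aims at few requisite parents, which does not ensure small width. The word "width" in Theorem 2 cannot simply be replaced by "degree" unless P = NP, because for a LIMID without decisions this would solve exact inference in Bayesian networks (Cooper 1990). With an additive error, the replacement is possible.

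**Theorem 3** *Suppose that all utilities lie in $[0,1]$, and let $0<\varepsilon,\eta<1$. A randomized algorithm computes a number $\hat\beta$ such that, with probability at least $1-\eta$, we have $\mathrm{EU}(\mathcal L)\le\hat\beta$ and*
$$\hat\beta\le\mathrm{EU}(\mathcal M)+\varepsilon\quad\text{for all relaxations $\mathcal M$ of degree at most $w$.}$$
*Its expected running time is $(nr)^{O(w)}$ times a polynomial in the input length, $1/\varepsilon$ and $\log(1/\eta)$.*

**Proof:** Let $h=2w+1$ and $\delta=\varepsilon/(4n^2r^h)$. For a free pair and a configuration $x_S$, sample the nodes of $F$ in topological order, using $x_S$ for every parent that lies in $S$. Then $K(x_S,x_T)$ is the probability that the sampled values agree with $x_T$ on $T$ and with $x_S$ on $F\cap S$.

By Hoeffding's inequality, within the stated time we obtain estimates $\hat K$ such that, with probability at least $1-\eta$, $|\hat K-K|\le\delta$ for all entries of all free pairs of size at most $h$. Assume that this holds. Let $\hat\beta$ be the value of the program in which the equation in (1) is replaced by
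$$|\mu_{S\cup T}-\hat K\nu_{S,T}|\le\delta.$$
Since $\nu\le1$ in Lemma 5, the marginals of every strategy remain feasible. Thus $\mathrm{EU}(\mathcal L)\le\hat\beta$.

Conversely, take a feasible point and an anchor $z$ of $\mathcal M$. The table $g=\mu_{S_z\cup T_z}-K\nu_{S_z,T_z}$ has $\ell_1$-norm at most $2\delta r^h$. Moreover,
$$\mu_{S_z\cup T_z}-\mu_{S_z}P_z=g-P_z\sum_{x_{T_z}}g,$$
so (2) holds with $\ell_1$-error at most $4\delta r^h$. There are at most $n$ anchors. Each value node contributes at most once to $W_z$, so $0\le W_z\le n$. Hence (4) holds with error at most $4\delta r^hn^2=\varepsilon$. •

## 5 The difficulty of choosing a relaxation

One might hope to obtain Theorem 2 by searching for a good relaxation. We show that this fails both when a tight relaxation is wanted and when any cheap one would do.

### 5.1 Tight relaxations

**Theorem 4** *The following statements hold for LIMIDs with one value node and utilities in $\{0,1\}$.*

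1. **(Exponential gap)** *There are arbitrarily large LIMIDs with $r=16$ and $\beta_5=\mathrm{EU}(\mathcal L)>0$ for which every relaxation satisfies $\mathrm{EU}(\mathcal M)\ge2^{n/2}\,\mathrm{EU}(\mathcal L)$.*
2. **(Hardness)** *For every $\varepsilon>0$, it is NP-hard to find a relaxation, of any width, whose value is within a factor $2^{n^{1-\varepsilon}}$ of the smallest value of a relaxation of width at most 5.*

**Proof:** Let $\varphi$ be a formula with $k$ variables and $m$ clauses, each on three distinct variables. Put $r=2m$. The LIMID has $t$ rounds, and each round has one stage for each variable.

Stage $j$ has two independent uniform chance nodes $x_j,y_j$ and two decisions $a_j,b_j$, all with $r$ states. It also has a chance node $s_j$, whose state is a clause or *dead*. The parents are
$$\mathrm{pa}(a_j)=\{s_{j-1},x_j\},\quad \mathrm{pa}(b_j)=\{s_{j-1},y_j\},\quad \mathrm{pa}(s_j)=\{s_{j-1},x_j,y_j,a_j,b_j\}.$$
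The node $s_0$ is a uniformly chosen clause. The node $s_j$ is dead in the following cases:

- $s_{j-1}$ is dead;
- the variable of stage $j$ occurs positively in $s_{j-1}$, and $a_j\ne y_j$;
- the variable of stage $j$ occurs negatively in $s_{j-1}$, and $b_j\ne x_j$.

Otherwise $s_j=s_{j-1}$, except that at the end of a round a new uniform clause is drawn. The utility is 1 if $s_{tk}$ is not dead, and 0 otherwise. Thus $n=5tk+2$.

*The program.* The pairs
$$(\emptyset,\{s_0\}),\quad(\mathrm{pa}(s_j),\{s_j\}),\quad(\{s_{j-1},a_j\},\{y_j\}),\quad(\{s_{j-1},b_j\},\{x_j\})$$
are free, with $C=T$. They force the mass on each clause to be divided by $r$ three times in each round. Every feasible point therefore has value $r^{-3t}$, and $\beta_5=\mathrm{EU}(\mathcal L)=r^{-3t}$.

*Some relaxations.* Let $\sigma$ give each stage a truth value. Form $\mathcal M_\sigma$ by adding arcs from $x_j,a_j$ to $b_j$ when $\sigma_j$ is true, and from $y_j,b_j$ to $a_j$ when it is false. Each $s_{j-1}$ separates the earlier stages from the later ones in the moral graph. So $\mathcal M_\sigma$ is a soluble covering of width 5.

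In $\mathcal M_\sigma$, the test for a false literal can be passed surely, and the test for a true literal is passed with probability $1/r$. If $\tau_i(\kappa)$ is the number of literals of clause $\kappa$ that are true in round $i$, then
$$\mathrm{EU}(\mathcal M_\sigma)=\prod_{i=1}^t\frac1m\sum_\kappa r^{-\tau_i(\kappa)}. \tag{5}$$

*All relaxations.* Let $\mathcal M$ be a soluble reduction of a covering $\mathcal N$. By Lemma 2, each decision is an ancestor in $\mathcal M$ of all later ones. Let $\sigma_j$ be true if and only if $a_j$ is an ancestor of $b_j$ in $\mathcal M$.

Add arcs to each decision of $\mathcal N$ from the families of all earlier decisions. These arcs come from ancestors, so they create no cycle, and the result is a no-forgetting LIMID that covers $\mathcal M_\sigma$. By Lemmas 3 and 4, $\mathcal M$ is a reduction of it. Hence $\mathrm{EU}(\mathcal M)\ge\mathrm{EU}(\mathcal M_\sigma)$. By (5), if $\mathrm{EU}(\mathcal M)<m^{-t}$, then some round of $\sigma$ satisfies $\varphi$.

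For the first statement, take all eight clauses on three variables. Every relaxation has value at least $8^{-t}=2^{9t}\,\mathrm{EU}(\mathcal L)$, and $9t\ge n/2$.

For the second, if $\varphi$ is satisfiable then some $\mathcal M_\sigma$ has value at most $(2m)^{-t}$. Any relaxation within a factor less than $2^t$ of it yields a satisfying assignment. Taking $t$ to be a sufficiently large power of $k$ gives $t>n^{1-\varepsilon}$. •

### 5.2 Cheap relaxations

The next result concerns the graph alone.

**Theorem 5** *For every $\varepsilon>0$, it is NP-hard to distinguish between the following cases.*

1. *$\mathcal L$ has a soluble covering whose minimal reduction has width at most 200.*
2. *Every relaxation of $\mathcal L$ has a decision with more than $n^{1-\varepsilon}$ parents.*

*This holds for no-forgetting LIMIDs, and also for LIMIDs in which every informational arc is requisite.*

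The proof uses a decision that must either keep an observation or have a hidden node revealed in its place. Keeping the observation opens colliders for an earlier decision, and revealing the node opens colliders for a later one. Either choice is harmless alone, but certain combinations open many disjoint paths.

Fix an integer $\lambda$. A *row* is a list of $\lambda$ parentless chance nodes. A *chain* is a directed path of $\lambda$ chance nodes, running from its *head* to its *end*. A row *feeds* a chain if, for each $i$, its $i$th node is a parent of the $i$th node of the chain.

A *trap with $g$ gates* consists of a decision $d$, a value node $u$, rows $A_0,\dots,A_g$, chains $G_1,\dots,G_g$ called gates, and a chain $Z$. Gate $G_j$ is fed by $A_{j-1}$ and $A_j$, and $Z$ is fed by $A_g$. The decision observes $A_0$ and is a parent of the head of $Z$. The end of $Z$ is a parent of $u$.

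**Lemma 7** *Suppose that $\mathcal L$ contains a trap, and let $\mathcal M$ be a soluble reduction of a covering $\mathcal N$ of $\mathcal L$. Let $I$ be the union of the sets $\mathrm{fa}_{\mathcal N}(e)$ over the decisions $e\in\mathrm{An}_{\mathcal N}(d)$. If the end of every gate lies in $\mathrm{An}_{\mathcal M}(I\cup\{u\})$, then $d$ has at least $\lambda$ parents in $\mathcal M$.*

**Proof:** For each $i$, the moral graph of $\mathrm{An}_{\mathcal M}(I\cup\{u\})$ contains a path through the $i$th nodes of $A_0,\dots,A_g$ and then along $Z$ to $u$. The path starts in $I$, so by Lemma 3 and Proposition 1 it meets $\mathrm{fa}_{\mathcal M}(d)$. The nodes of $Z$ descend from $d$ and cannot belong to this family. So $d$ has a parent among the $i$th nodes of the rows, for every $i$. •

**Proof (Theorem 5):** Satisfiability is NP-complete when each clause has three distinct variables and each variable occurs at most four times (Tovey 1984). Let $\varphi$ be such a formula. A *conflict* is a pair of occurrences of one variable with opposite signs. Each occurrence is in at most three conflicts. We build $\mathcal L$ from the following parts.

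- For each clause $\kappa$, take a trap with decision $d_\kappa$, value node $u_\kappa$, and one *clause gate* for each of its three occurrences. Add a decision $e_\kappa$ that observes $d_\kappa$ and is a parent of $u_\kappa$.
- For each occurrence $\ell$ in $\kappa$, take a row $R_\ell$ feeding two chains $Y_\ell$ and $O_\ell$. The end of $Y_\ell$ is a parent of $u_\kappa$, and the end of $O_\ell$ is observed by $e_\kappa$. The end of the clause gate of $\ell$ is a parent of the head of $O_\ell$.
- For each conflict $\gamma$, take a trap with decision $d_\gamma$, value node $u_\gamma$, and one *conflict gate* for each $\ell\in\gamma$. The end of that gate is a parent of the head of $Y_\ell$.
- For each conflict $\gamma$, take also a chain $E_\gamma$, fed by the row $A_0$ of its trap, whose end is a parent of $u_\gamma$. Add a chance node $v_\gamma$, observed by $d_\gamma$. Its parents are the head of $E_\gamma$ and the decisions $e_\kappa$ of the two clauses involved.

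Every informational arc is requisite, as the following collider-free trails to the relevant value node show. From $d_\kappa$ there is one along $Z$. From the end of $O_\ell$ there is one through $R_\ell$ and $Y_\ell$. From $A_0$ in a clause trap there is one through $G_1$, a chain $O_\ell$ and $e_\kappa$. From each parent of $d_\gamma$ there is one along $E_\gamma$.

Let $\mathcal L^+$ be the no-forgetting version of $\mathcal L$ in which the $d_\kappa$ come first, then the $e_\kappa$, and then the $d_\gamma$. Every relaxation of $\mathcal L^+$ is a relaxation of $\mathcal L$. Appendix C shows that if $\varphi$ is satisfiable, then the first case holds for $\mathcal L^+$, and hence for $\mathcal L$.

Conversely, suppose that $\mathcal L$ has a relaxation $\mathcal M$ in which every decision has fewer than $\lambda$ parents. *Mark* the occurrence $\ell$ of $\kappa$ if $e_\kappa$ has a parent on $Y_\ell$ in $\mathcal M$.

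Let $\ell$ be unmarked, and choose a node of $R_\ell$ that is not a parent of $e_\kappa$ in $\mathcal M$. A collider-free trail runs from $u_\kappa$ back along $Y_\ell$ to this node, and on along $O_\ell$ to its end. By Lemma 3 the trail meets $\mathrm{fa}_{\mathcal M}(e_\kappa)$, necessarily on $O_\ell$. So the end of the clause gate of $\ell$ is an ancestor of $u_\kappa$ in $\mathcal M$. By Lemma 7 this cannot hold for all three occurrences of $\kappa$. Thus each clause has a marked occurrence.

Now suppose that both occurrences of a conflict $\gamma$ are marked. The two decisions $e_\kappa$ are ancestors of $d_\gamma$ in $\mathcal L$, so their parents belong to the set $I$ for this trap. The ends of both conflict gates then lie in $\mathrm{An}_{\mathcal M}(I)$, contrary to Lemma 7. The marked occurrences therefore define a satisfying assignment.

Finally, $n=O(\lambda|\varphi|)$. Taking $\lambda$ to be a sufficiently large power of $|\varphi|$ gives $\lambda>n^{1-\varepsilon}$. •

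## 6 Conclusion

The covering method has been applied by first choosing a relaxation and then evaluating it. Theorems 4 and 5 show that the first step is intractable, even approximately. Theorems 2 and 3 show that it can be omitted, because the equations used to evaluate any cheap relaxation belong to one polynomial-size family that can be read off the original LIMID.

### 6.1 Future work

The program is large even for moderate $w$, and we report no experiments. Every subfamily of the constraints (1) gives a valid bound, so it is natural to generate them as needed.

Definition 1 allows arcs to be inserted and then removed. Longer alternating sequences of insertions and reductions, as in Procedure 4 of Nilsson and Höhle, also give valid bounds. Our results apply to such a sequence when its outcome is a relaxation in our sense. We do not know whether they extend to all such sequences.

## Appendix A

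**Proof (Lemma 1):** The nodes of the component are d-connected to $u$ by Proposition 1. A child outside $S$ of a d-connected node is again d-connected.

Conversely, take an active trail from $u$ to a node $b$, and let $c\to\dots\to b$ be its longest final directed segment, possibly with $c=b$. This segment avoids $S$. Every node from $u$ to $c$ lies in $\mathrm{An}(u)$ or in the ancestral set of a collider, and hence in $\mathrm{An}(u)$. Skipping the colliders gives a moral path from $u$ to $c$ that avoids $S$. •

**Proof (Lemma 2):** Let $i<j$. By solubility, a directed path from $d_i$ to the common value descendant must meet $\mathrm{fa}(d_j)$. So $d_i$ is an ancestor of $d_j$. •

**Proof (Lemma 3):** Let $B$ be the set of nodes d-connected to $u$ given $\mathrm{fa}_{\mathcal M}(d)$ in $\mathcal M$. We show that $\mathrm{fa}_{\mathcal N}(e)\cap B=\emptyset$ by induction on the number of arcs removed. If $\mathcal N=\mathcal M$, then by Lemma 2 the decision $e$ equals or precedes $d$, and solubility gives the claim.

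Otherwise, let $a\to e_0$ be the first arc removed, and let $\mathcal N'$ be the resulting LIMID. The claim holds for $\mathcal N'$. Suppose that $b\in\mathrm{fa}_{\mathcal N}(e)\cap B$ for some decision $e\in\mathrm{An}_{\mathcal N}(d)$. There are two cases.

1. $e\in\mathrm{An}_{\mathcal N'}(d)$. The induction hypothesis forces $e=e_0$ and $b=a$.
2. $e\notin\mathrm{An}_{\mathcal N'}(d)$. A directed path from $e$ to $d$ in $\mathcal N$ must use $a\to e_0$. Its part from $e$ to $a$ lies outside $\mathrm{An}_{\mathcal N'}(d)$.

In both cases $e_0\in\mathrm{An}_{\mathcal N'}(d)$. Hence the set $R=\mathrm{fa}_{\mathcal N'}(e_0)$ is contained in $\mathrm{An}_{\mathcal N'}(d)$, and by induction it is disjoint from $B$.

Since $b\in\mathrm{An}_{\mathcal N}(u)$, Lemma 1 gives a path from $u$ to $b$ in $(\mathcal N_{\mathrm{An}(u)})^m$ that stays inside $B$. In the second case, continue it through $e$ to $a$. In either case $u$ is joined to $a$ in this graph without meeting $R$. As $R\cup\{a\}\subseteq\mathrm{An}_{\mathcal N}(u)$, Proposition 1 shows that $R$ does not d-separate $a$ from $u$ in $\mathcal N$. But $u$ descends from $e_0$, so the arc $a\to e_0$ is requisite in $\mathcal N$, a contradiction. •

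**Proof (Lemma 4):** Remove the surplus arcs one at a time, treating $d_k,\dots,d_1$ in turn. While $d_j$ is treated, the current graph differs from $\mathcal M$ only by arcs into $d_1,\dots,d_j$, whose families all lie in $H=\mathrm{fa}_{\mathcal N}(d_j)$.

These arcs change neither the descendants of $d_j$ nor the sets $\mathrm{An}(H\cup\{u\})$, and they add moral edges only inside $H$. By Proposition 1, every moral path from a value descendant $u$ of $d_j$ to $H$ still meets $\mathrm{fa}_{\mathcal M}(d_j)$. Each remaining surplus arc into $d_j$ is therefore non-requisite. •

## Appendix B

**Proof (Lemma 6):** Write $S=S_z$ and $T=T_z$, and let $C$ and $F$ be defined in $\mathcal M$. If $z$ is initial, then $\mathrm{An}_{\mathcal M}(T)$ contains only chance nodes. It is then the same in $\mathcal L$, and the lemma follows.

Otherwise, let $d=\pi(z)$, and let $u$ be a value node equal to or descending from $z$ in $\mathcal M$. Let $B$ be the set of nodes d-connected to $u$ given $S$ in $\mathcal M$. Let $\mathcal N$ be a covering of $\mathcal L$ that reduces to $\mathcal M$. We proceed in four steps.

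*Step 1: $C\subseteq B$.* A directed path from $z$ to $u$ consists of proper descendants of $d$, so it avoids $S$. Each node of $T$ is a parent of $z$. Since $\mathrm{An}_{\mathcal M}(S\cup T)\subseteq\mathrm{An}_{\mathcal M}(u)$, the set $C$ lies in the component described in Lemma 1.

*Step 2: if $e\in\mathrm{An}_{\mathcal N}(S\cup T)$ is a decision, then $\mathrm{fa}_{\mathcal N}(e)\cap B=\emptyset$.* Take a directed path from $e$ to $S\cup T$ in $\mathcal N$, and let $e'$ be its last decision. The rest of the path is present in $\mathcal M$, so $e'$ is a proper ancestor of $z$ in $\mathcal M$. By the choice of $d$ and Lemma 2, $e'\in\mathrm{An}_{\mathcal M}(d)$. Thus $e\in\mathrm{An}_{\mathcal N}(d)$, and Lemma 3 applies.

Steps 1 and 2 show that $F$ contains no decision, so the pair is free in $\mathcal M$.

*Step 3: if $y\in\mathrm{An}_{\mathcal N}(S\cup T)$ is a chance node whose family meets $C$, then $y\in F$.* Suppose not. Then $y\notin\mathrm{An}_{\mathcal M}(S\cup T)$, so $y$ is outside $C$ and has a parent in $C$. A directed path from $y$ to $S\cup T$ in $\mathcal N$ must contain a decision. Let $e$ be the first one, and let $b$ precede it on the path. The part from $y$ to $b$ is present in $\mathcal M$, and it avoids $S$ because $y\notin\mathrm{An}_{\mathcal M}(S)$. By Lemma 1, $b\in B$, contrary to Step 2.

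*Step 4: $F\subseteq\mathrm{An}_{\mathcal L}(S\cup T)$.* For $y\in F$, follow a directed path in $\mathcal M$ from $y$ until it first meets $S\cup T$. All its nodes except the last lie in $C$. All except the first therefore lie in $F$ and are chance nodes. So the path is present in $\mathcal L$.

Since $\mathcal L$ is a subgraph of $\mathcal N$, these steps show that the nodes of $\mathrm{An}_{\mathcal L}(S\cup T)$ whose families meet $C$ are exactly the nodes of $F$. Their families are the same in $\mathcal L$ and $\mathcal M$. The moral edges incident with $C$ are therefore the same in both graphs, and so are the sets $C$ and $F$. •

## Appendix C

Here we prove the remaining part of Theorem 5. Suppose that $\varphi$ is satisfiable, and *select* one true occurrence in each clause. No conflict has two selected occurrences. Let $J$ consist of

- the end of $Y_\ell$ and the ends of the conflict gates of $\ell$, for each selected $\ell$;
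- the end of the clause gate of $\ell$, for each unselected $\ell$.

No node of $J$ has a decision ancestor. Form a no-forgetting covering $\mathcal N$ of $\mathcal L^+$ as follows. Reveal $J$ to all decisions. Reveal the end of the chain $Z_\kappa$ in the trap of $\kappa$ from $e_\kappa$ onwards, and the end of $E_\gamma$ from $d_\gamma$ onwards.

Let $J_\kappa$ consist of the three nodes of $J$ on the chains $Y_\ell$ and clause gates of $\kappa$, and of the nodes of $J$ in the at most nine conflict traps involving $\kappa$. Define $\mathcal M$ by deleting informational arcs from $\mathcal N$, leaving the following parents.

| Decision | Parents in $\mathcal M$ |
|---|---|
| $d_\kappa$ | $J_\kappa$ |
| $e_\kappa$ | $J_\kappa$, the end of $Z_\kappa$, and the ends of $O_\ell$ for the two unselected $\ell$ in $\kappa$ |
| $d_\gamma$ | the end of $E_\gamma$, and the node of $J$ in its trap, if there is one |

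In $\mathcal M$, each decision has just one value descendant. We check the hypothesis of Lemma 4 by means of Lemma 1. For each decision $d$, we describe the component of its value node after $\mathrm{fa}_{\mathcal M}(d)$ is deleted, and the directed paths that leave this component while avoiding $\mathrm{fa}_{\mathcal M}(d)$. Neither may meet $\mathrm{fa}_{\mathcal N}(d)$.

*The decision $d_\gamma$.* A gate of this trap lies in $\mathrm{An}_{\mathcal M}(u_\gamma)$ only if its occurrence is selected, so at most one does. The chain $E_\gamma$ is cut off at its end. The component thus consists of $u_\gamma$, $Z$ and $A_2$, and possibly $A_1$ and $G_2$ without its end. It does not reach $A_0$. Paths leaving it run through the gate of an unselected occurrence $\ell$, then along $Y_\ell$ to a value node. None of these nodes is observed in $\mathcal N$.

*The decision $e_\kappa$.* The clause trap is cut off at the ends of $Z_\kappa$ and of the unselected gates. The selected chain $Y_\ell$ is cut off at its end. Apart from $u_\kappa$, the component therefore lies within the sets $R_\ell,Y_\ell,O_\ell$ of the two unselected occurrences and the rows and gates of their conflict traps. In these sets, the ends of $O_\ell$ and all nodes of $J$ have been deleted, and the rows $A_0$ are observed only after $e_\kappa$.

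Paths leaving the component can reach the remaining nodes of those conflict traps, together with $E_\gamma$ and $v_\gamma$. They can also reach unselected chains $Y_{\ell'}$ and their value nodes. None of these nodes is in $\mathrm{fa}_{\mathcal N}(e_\kappa)$.

*The decision $d_\kappa$.* Let $G_j$ be the selected clause gate. It is not in $\mathrm{An}_{\mathcal M}(u_\kappa)$, because the end of its chain $O_\ell$ is childless in $\mathcal M$. Compared with the previous case, the component gains only $e_\kappa$, the ends of the two unselected chains $O_\ell$, the chain $Z_\kappa$, the rows $A_j,\dots,A_3$, and the gates $G_{j+1},\dots,G_3$ without their ends. It does not reach $A_0$.

Paths leaving the component gain only $G_j$, its chain $O_\ell$, and some nodes $v_\gamma$. The set $\mathrm{fa}_{\mathcal N}(d_\kappa)$ contains only nodes of $J$, rows $A_0$ of clause traps, and decisions $d_{\kappa'}$. None of these is reached.

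By Lemma 4, $\mathcal M$ is a reduction of the soluble covering $\mathcal N$. It therefore contains the minimal reduction of $\mathcal N$, and it remains to bound the width of $\mathcal M$.

For any value node $u$, the set $\mathrm{An}_{\mathcal M}(u)$ lies within at most $8+9+9\cdot5=62$ rows and chains and at most three further nodes. For $1\le i<\lambda$, form a bag from the $i$th, the $(i+1)$th and the last node of each of these rows and chains, together with the further nodes. Every family lies in some bag, and each node occupies consecutive bags. The bags have at most 189 nodes, so the width is less than 200. •
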